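# Exact Sublinear Limits of Statistical Inference for Derivative-Free Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for a linear functional of the primal–dual solution of an equality-constrained stochastic program when only function values are available and there are fewer of them than the dimension $d$. For quadratic programs with black-box linear constraints, we find the limiting minimax half-length exactly. With $d^\gamma$ evaluations and $1-1/k<\gamma<1-1/(k+1)$, it equals the worst-case error $E_k$ left by $k$ rounds of exact gradient evaluations. An accuracy strictly between $E_k$ and $E_{k-1}$ costs $\Theta(d^{1-1/k})$ evaluations, fewer than one full finite-difference gradient. The lower bound holds for adaptive procedures with exact function values, while the upper bound allows sampling noise. We compute $E_k$ in closed form for two basic classes. For strongly convex quadratics and a functional known in advance, we also show that arbitrary adaptive linear sketches do no better than function values.

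## 1 Introduction

Consider the equality-constrained stochastic program

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[F(x;\xi)]\quad\text{s.t.}\quad c(x)=0,\tag{1}$$

where $c:\mathbb R^d\to\mathbb R^m$. One *evaluation* at a point $x$ returns the number $F(x;\xi)$ and the vector $c(x)$. Let $\theta^\star=(x^\star,\lambda^\star)$ be the primal–dual solution and $W$ the Lagrangian Hessian at $\theta^\star$. The task is to give a confidence interval for $w^\top\theta^\star$ with $\|w\|\le1$, such as one decision variable or one multiplier.

Inference from function values was developed for unconstrained problems by Chen et al. (2024), and for (1) by Na (2025). Ye and Na (2026) combine random finite differences, momentum and a sketching solver in their SDF-SSQP method. They prove a functional central limit theorem for its averaged iterates and obtain random-scaling intervals. With Rademacher perturbations, their limiting variance for $w^\top\theta^\star$ is at most $3\|W^{-1}\|^2\operatorname{Tr}\operatorname{Cov}(\nabla F(x^\star;\xi))$. If the conditioning and noise constants do not depend on $d$, the predicted half-length after $t$ iterations is therefore $O(t^{-1/2})$ in every dimension. Their theorems keep $d$ fixed, however, while the method is intended for large problems. This leaves open how much of the guarantee any method can retain when the budget is below $d$.

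Existing derivative-free lower bounds do not answer this question. They concern producing an approximate minimizer, from noisy values (Duchi et al., 2015) or exact ones (Dorn et al., 2026; Wu et al., 2026). That task needs order $d$ evaluations already for $f(x)=\|x\|^2/2-b^\top x$, but a single coordinate may be cheaper. The optimality results for Krylov methods (Nemirovski, 1992; Dereziński et al., 2026) count full matrix–vector products. Halikias et al. (2026) study linear algebra without the transpose, which is the access that a black-box linear constraint provides.

The closest result we know is by Kong and Valiant (2018). They estimate the unexplained variance of a linear regression from sublinearly many i.i.d. observations by polynomial approximation. Their upper and lower bounds on the sample size have the form $d^{1-\Theta(1/\log(1/\varepsilon))}$. In query complexity, Bansal and Sinha (2021) and Sherstov et al. (2021) prove that Forrelation-type problems need $d^{1-1/k}$ entry queries, up to logarithms. Montanaro and Shao (2024) transfer Forrelation hardness to entries of sparse matrix functions. These lower bounds do not cover function values, which are adaptively chosen real combinations of all entries.

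In this paper, we answer the question for quadratic programs with linear constraints. Let $R(d,T)$ be the smallest half-length attainable with $T$ evaluations over a class of such programs. Let $E_k$ be the worst-case error left by $k$ rounds of exact gradients. We prove

$$\lim_{d\to\infty}R(d,\lfloor d^\gamma\rfloor)=E_k\qquad\text{for}\qquad 1-\frac1k<\gamma<1-\frac1{k+1}.$$

For example, consider the multipliers of $\min\|x\|^2/2$ subject to a black-box constraint $Gx=h$, with $\|h\|\le1$ and the singular values of $G$ in $[1,3]$. The first limits are as follows.

| Exponent $\gamma$ | $(0,1/2)$ | $(1/2,2/3)$ | $(2/3,3/4)$ | $(3/4,4/5)$ |
|---|---|---|---|---|
| Limiting half-length | $2/9$ | $1/9$ | $1/18$ | $1/36$ |

**Technical Contributions.**

(a) **A lower bound with the exact constant.** We turn any instance on which $k$ gradient rounds leave error above $\varepsilon$ into a high-dimensional instance that needs order $d^{k/(k+1)}$ evaluations for accuracy $\varepsilon$. The construction preserves all conditioning constants, and it allows each evaluation to return all $m$ constraint values. In particular, the $t^{-1/2}$ guarantee of Ye and Na cannot be made uniform for $t\le d^\gamma$, for any $\gamma<1$ and by any method.

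(b) **A matching estimator.** We run $k$ gradient rounds with batches of $n\ll d$ random finite differences. Although the Euclidean error of the output may diverge, every fixed linear functional of it has variance $O(d^{k-1}/n^k)$.

(c) **A lower bound for general sketches.** For strongly convex quadratics with $w$ known in advance, the same limit holds when each evaluation is replaced by an arbitrary linear measurement of the data. The proof uses a Poincaré inequality for adaptive Gaussian measurements.

**Organization and notation.** Section 2 defines the problem classes and the estimator. Section 3 gives the minimax half-length, Section 4 treats general sketches, and Section 5 concludes. Proofs are in the appendices. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $w=(w_x,w_\lambda)$. For a primal or dual vector $v$, we write $w^\top v$ for $w_x^\top v$ or $w_\lambda^\top v$. Constants $C$ and $\iota$ may depend on the class, $k$, $\varepsilon$, the noise level and the confidence level, but never on $d$, $m$, $n$ or $T$.

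## 2 Derivative-Free Krylov Estimation

### 2.1 Problem classes and assumptions

From now on,

$$f(x)=\tfrac12x^\top Bx-b^\top x,\qquad c(x)=Gx-h,\qquad W=\begin{pmatrix}B&G^\top\\G&0\end{pmatrix},$$

so that $\theta^\star=W^{-1}r$ with $r=(b,h)$. An *instance* is a tuple $(B,G,r,w)$.

**Assumption 2.1 (Class conditions).** The class $\mathcal C$ is a nonempty family of instances of arbitrary sizes with the following properties.

(a) The matrix $G$ has full row rank, and $B$ is symmetric and positive definite on $\ker G$. Moreover, $\|r\|,\|w\|\le1$ and $\|W\|,\|W^{-1}\|\le\Upsilon$.

(b) The class is invariant under orthogonal changes of the primal coordinates and of the dual coordinates.

(c) If $(B,G,r,w)$ and $(B',G',r',w')$ belong to $\mathcal C$, then so does
$$(B\oplus B',\ G\oplus G',\ \alpha r\oplus\alpha'r',\ \beta w\oplus\beta'w')$$
for all reals with $\alpha^2+\alpha'^2\le1$ and $\beta^2+\beta'^2\le1$.

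Conditions (b) and (c) hold for the usual classes defined by spectral bounds. We use three examples, each with $\|r\|,\|w\|\le1$ and with $\kappa>1$.

- $\mathcal C_{\rm reg}$ imposes the regularity conditions of Ye and Na: $\kappa_{1,G}I\preceq GG^\top\preceq\kappa_{2,G}I$, $\|B\|\le\kappa_{2,B}$, and $x^\top Bx\ge\kappa_{1,B}\|x\|^2$ on $\ker G$, for fixed positive constants.
- $\mathcal C_{\rm obj}$ has $m=0$ and $I\preceq B\preceq\kappa I$. This is the problem left after known linear constraints are eliminated.
- $\mathcal C_{\rm con}$ has $B=I$, $b=0$, $I\preceq GG^\top\preceq\kappa I$ and $w_x=0$. It describes the multipliers of a least-norm problem.

**Assumption 2.2 (Sampling conditions).** We have $\mathbb E F(x;\xi)=f(x)$, and $F(\cdot;\xi)$ is continuously differentiable. The noise $\zeta(x;\xi)=\nabla F(x;\xi)-\nabla f(x)$ is $L(\xi)$-Lipschitz on $\{\|x\|\le2\}$. For a fixed $\sigma\ge0$, both $\mathbb E\|\zeta(0;\xi)\|^2$ and $\mathbb EL^2(\xi)$ are at most $\sigma^2$.

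A *procedure* makes at most $T$ adaptively chosen evaluations, each with a fresh or a previously used sample. It may be randomized and has unlimited computing power. It receives $w$ after its last evaluation, so one run serves every functional, as in SDF-SSQP.

Fix $\phi\in(0,1/2)$. We define $R(d,T)$ as the infimum of all $\varepsilon$ for which some procedure returns $\hat\psi$ with

$$\mathbb P\big(|\hat\psi-w^\top\theta^\star|\le\varepsilon\big)\ge1-\phi\tag{2}$$

on every instance of $\mathcal C$ with at most $d$ variables and for every $F$ satisfying Assumption 2.2. We define $R^+(d,T)$ in the same way for procedures that know $w$ from the start.

### 2.2 Algorithm design

Define finite, increasing sets of primal and dual expressions by

$$\mathcal P_0=\emptyset,\qquad\mathcal D_j=\{h\}\cup G\mathcal P_j,\qquad\mathcal P_{j+1}=\{b\}\cup B\mathcal P_j\cup G^\top\mathcal D_j.$$

On a given instance, let $X_j$ and $\Lambda_j$ be the spans of $\mathcal P_j$ and $\mathcal D_j$. Then $X_k\times\Lambda_k$ is the space reached from the origin by $k$ rounds of exact Lagrangian gradients $Bx+G^\top\lambda-b$, when constraint values are free. A round may contain several gradients. Put

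$$E_k=\sup_{\mathcal C}\{w^\top\theta^\star: w\perp X_k\times\Lambda_k\},\qquad E_k^+=\sup_{\mathcal C}\{w^\top\theta^\star:w\perp X_{k+1}\times\Lambda_k\}.$$

If $\mathcal C$ allows every unit vector $w$, then $E_k$ is the worst-case distance from $\theta^\star$ to $X_k\times\Lambda_k$. The next lemma shows that one fixed linear method attains this error. It is an instance of Smolyak's lemma (Smolyak, 1965; Bakhvalov, 1971).

**Lemma 2.3.** Under Assumption 2.1, there are coefficients $a_v$, depending only on $\mathcal C$ and $k$, such that on every instance

$$\Big|w^\top\theta^\star-\sum_{v\in\mathcal P_k\cup\mathcal D_k}a_v\,w^\top v\Big|\le E_k.$$

The same holds with $\mathcal P_{k+1}\cup\mathcal D_k$, coefficients $a_v^+$ and the bound $E_k^+$.

*Proof.* See Appendix B.1. ∎

We estimate these expressions by simultaneous perturbation (Spall, 1992). Let $\mathcal L(x,\lambda;\xi)=F(x;\xi)+\lambda^\top c(x)$ and $\eta=1/d$. For $\theta=(x,\lambda)$, define

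$$Q(\theta,u;\xi)=\frac{\mathcal L(x+\eta u,\lambda;\xi)-\mathcal L(x-\eta u,\lambda;\xi)}{2\eta},\qquad\hat g(\theta)=\frac1n\sum_{i=1}^nQ(\theta,\Delta_i;\xi_i)\Delta_i.$$

Every call to $\hat g$ draws fresh samples $\xi_i$ and fresh directions $\Delta_i$ uniform on $\{\pm1\}^d$. Starting from $\hat h=-c(0)$ and $\hat b=-\hat g(0)$, compute

$$\widehat{Gv}=\|\hat v\|\big(c(\bar v)-c(0)\big),\quad\widehat{Bv}=\|\hat v\|\big(\hat g(\bar v,0)-\hat g(0)\big),\quad\widehat{G^\top v}=\|\hat v\|\big(\hat g(0,\bar v)-\hat g(0)\big),$$

where $\bar v=\hat v/\|\hat v\|$, and $\bar v=0$ if $\hat v=0$. The estimator is

$$\hat\theta=\Big(\sum_{v\in\mathcal P_k}a_v\hat v,\ \sum_{v\in\mathcal D_k}a_v\hat v\Big).\tag{3}$$

For fixed $k$, it uses $O(n)$ evaluations and $O(d+m)$ storage, and it forms no matrix.

## 3 Exact Minimax Half-Length

### 3.1 Upper and lower bounds

**Theorem 3.1 (Upper bound).** Under Assumptions 2.1 and 2.2, for every $k\ge1$ the estimator (3) satisfies

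$$|w^\top(\mathbb E\hat\theta-\theta^\star)|\le E_k,\qquad\operatorname{Cov}(\hat\theta)\preceq\frac Cn\Big(1+\frac dn\Big)^{k-1}I.$$

Moreover, for $1\le T\le d$,

$$R(d,T)\le E_k+C\sqrt{d^{k-1}/T^k},\qquad R^+(d,T)\le E_k^++C\sqrt{d^{k-1}/T^k}.$$

*Proof.* See Appendix B.2. ∎

Each round can multiply the squared norm of the estimate by about $d/n$. The added noise is spread over all coordinates, so a fixed functional sees only a fraction $1/d$ of it. The same variance scale appears in the moment estimators of Kong and Valiant (2018).

**Theorem 3.2 (Lower bound).** Under Assumption 2.1, let $k\ge1$ and $0<\varepsilon<E_k$. There is $\iota>0$ such that

$$R(d,T)\ge\varepsilon\qquad\text{whenever}\qquad1\le T\le\iota\,d^{k/(k+1)}.$$

The same holds with $R^+$ and $E_k^+$. Both statements remain true if every evaluation reveals the exact restrictions of $f$ and $c$ to the span of the points queried so far.

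*Proof.* See Appendix B.3. ∎

The proof splits a hard instance into its Krylov levels, replaces each variable by a long vector, and rotates the levels independently. This resembles the clock construction used by Montanaro and Shao (2024). The sign of $w^\top\theta^\star$ must then be traced through $k+1$ hidden rotations, and each shrinks the visible signal by about $\sqrt{T/d}$. The last sentence of the theorem covers subspace methods that use exact reduced Hessians and Jacobians on a $T$-dimensional subspace.

The two theorems immediately give the following corollary.

**Corollary 3.3 (Exact limit).** Let Assumptions 2.1 and 2.2 hold.

(a) If $k\ge1$, $T/d^{1-1/k}\to\infty$ and $T/d^{1-1/(k+1)}\to0$, then $R(d,T)\to E_k$.

(b) If $k\ge2$ and $E_k<\varepsilon<E_{k-1}$, then the least $T$ with $R(d,T)\le\varepsilon$ is $\Theta(d^{1-1/k})$.

Both statements also hold for $R^+$ and $E^+$.

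The limit depends on neither the noise level $\sigma$ nor the confidence level $1-\phi$.

### 3.2 Explicit limits

**Proposition 3.4.** Under Assumption 2.1, $E_{2j}\le\Upsilon(1-\Upsilon^{-4})^j$ for all $j\ge1$. Furthermore, let

$$\omega_j=\frac{\kappa-1}{2\kappa}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^j.$$

For $k\ge1$, the class $\mathcal C_{\rm obj}$ has $E_k=\omega_{k-1}$ and $E_k^+=\omega_k$. The class $\mathcal C_{\rm con}$ has $E_k=E_k^+=\omega_k$.

*Proof.* See Appendix B.4. ∎

The first bound shows that every fixed accuracy is attainable with $o(d)$ evaluations. This includes $\mathcal C_{\rm reg}$, where the objective and the constraints are both unknown. Knowing $w$ in advance is worth exactly one gradient round in $\mathcal C_{\rm obj}$, and it leaves the limit unchanged in $\mathcal C_{\rm con}$. The table in Section 1 is $\mathcal C_{\rm con}$ with $\kappa=9$.

**Remark 3.5 (Random-scaling intervals).** Theorem 3.2 also applies to intervals of random length. Take $\varepsilon$ and $T$ as in the theorem, and write $\phi=\phi_1+\phi_2$. An interval with coverage $1-\phi_1$ on $\mathcal C$ must, on some instance, have half-length above $\varepsilon$ with probability at least $\phi_2$. Otherwise its midpoint would satisfy (2), which the proof rules out.

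SDF-SSQP uses a bounded number of evaluations per iteration. On $\mathcal C_{\rm con}$ with $t\le d^\gamma$ and $\gamma<1$, its intervals therefore cannot both shrink and keep their coverage uniformly. Adding the nondegenerate noise $\xi^\top x$ with $\xi\sim\mathcal N(0,\sigma^2I/d)$ does not change this, since a procedure could add that noise itself. There is no conflict with the fixed-dimension theorems of Ye and Na.

## 4 Inference via General Sketches

A value of $f$ is a special linear functional of $(B,b)$. We now allow every query to return $\operatorname{Tr}(AB)+a^\top b$ exactly, for any adaptively chosen matrix $A$ and vector $a$. This includes function values, entries, and the vector–matrix–vector queries of Rashtchian et al. (2020) and Needell et al. (2022).

**Theorem 4.1 (Lower bound for linear sketches).** Let $k\ge1$ and $0<\varepsilon<\omega_k$. There is $\iota>0$ such that no procedure making $1\le T\le\iota\,d^{k/(k+1)}$ such queries satisfies (2) on all $d$-variable instances of $\mathcal C_{\rm obj}$, even if it knows $w$ from the start.

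*Proof.* See Appendix C.2. ∎

Together with Theorem 3.1, this shows that noisy function values already attain the best limit available to any linear sketch.

The proof of Theorem 3.2 does not apply here, because a query of full rank is not confined to a small subspace. We use Gaussian interpolation and integration by parts, following the approach of Bansal and Sinha (2021). In place of their Fourier growth bound for decision trees, we prove the following lemma. Martingale arguments for related Fourier growth bounds appear in Girish et al. (2021).

**Lemma 4.2.** Let $\mathcal A:\mathbb R^M\to[0,1]$ be the acceptance probability of a procedure making $T$ adaptive linear queries, where $1\le T\le M$. Put $\Phi(S)=\mathbb E\mathcal A(S+Z)$ with $Z\sim\mathcal N(0,I_M)$. Let $p$ be a real homogeneous polynomial of degree $\ell\ge2$ such that $\|\nabla p(z)\|\le\Gamma\|z\|^{\ell-1}$ for all $z\in\mathbb C^M$. Then, for every $S$,

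$$|p(\nabla)\Phi(S)|\le\Gamma\,(2\ell T)^{(\ell-1)/2}.$$

*Proof.* See Appendix C.1. ∎

A direct estimate would give $T^{\ell/2}$. The saved factor $\sqrt T$ makes the exponent in Theorem 4.1 sharp.

## 5 Conclusion

For linear functionals of the solution of an equality-constrained quadratic program, order $d^{1-1/k}$ function values are worth exactly $k$ rounds of gradients. Thus every fixed accuracy is attainable with $o(d)$ evaluations, while root-$t$ intervals are impossible in general for $t\le d^\gamma$ with $\gamma<1$.

The lower bounds apply to any nonlinear class containing our instances, but the upper bound is proved only for quadratic objectives with linear constraints. Three further questions remain. We have not computed the limit at the transitions $T\sim\tau d^{1-1/k}$. We have no closed form for $E_k$ on $\mathcal C_{\rm reg}$. Finally, our hard instances with black-box constraints have $m$ proportional to $d$, and the exact limit for a fixed number of such constraints is open.

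## References

- Bakhvalov, N. S. (1971). On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Comput. Math. Math. Phys.* 11.
- Bansal, N. and Sinha, M. (2021). $k$-Forrelation optimally separates quantum and classical query complexity. *STOC*.
- Chen, X., Lai, Z., Li, H. and Zhang, Y. (2024). Online statistical inference for stochastic optimization via Kiefer–Wolfowitz methods. *JASA*. arXiv:2102.03389.
- Dereziński, M., Epperly, E. N. and Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- Dorn, Y. et al. (2026). Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
- Duchi, J. C., Jordan, M. I., Wainwright, M. J. and Wibisono, A. (2015). Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inform. Theory* 61.
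- Girish, U., Tal, A. and Wu, K. (2021). Fourier growth of parity decision trees. *CCC*.
- Halikias, D., Hochstenbach, M. E. and Townsend, A. (2026). Transpose-free linear algebra. arXiv:2606.01335.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*. arXiv:1805.01626.
- Meinardus, G. (1967). *Approximation of Functions: Theory and Numerical Methods*. Springer.
- Montanaro, A. and Shao, C. (2024). Quantum and classical query complexities of functions of matrices. *STOC*. arXiv:2311.06999.
- Na, S. (2025). Derivative-free sequential quadratic programming for equality-constrained stochastic optimization. arXiv:2510.22458.
- Needell, D., Swartworth, W. and Woodruff, D. P. (2022). Testing positive semidefiniteness using linear measurements. arXiv:2204.03782.
- Nemirovski, A. S. (1992). Information-based complexity of linear operator equations. *J. Complexity* 8.
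- Rashtchian, C., Woodruff, D. P. and Zhu, H. (2020). Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems. arXiv:2006.14015.
- Sherstov, A. A., Storozhenko, A. A. and Wu, P. (2021). An optimal separation of randomized and quantum query complexity. *STOC*.
- Smolyak, S. A. (1965). *On optimal restoration of functions and functionals of them*. Dissertation, Moscow State University.
- Spall, J. C. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* 37.
- Sun, X., Woodruff, D. P., Yang, G. and Zhang, J. (2019). Querying a matrix through matrix-vector products. arXiv:1906.05736.
- Wu, W. et al. (2026). Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. arXiv:2609.18728.
- Ye, J. and Na, S. (2026). Online statistical inference for derivative-free constrained stochastic optimization. arXiv:2611.31687.

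## Appendix A. Preliminary Lemmas

The first lemma is the standard way to remove adaptivity by rotation invariance; see Sun et al. (2019) for a similar use.

**Lemma A.1.** Let $U_1,\dots,U_K$ be independent Haar-distributed orthogonal $D\times D$ matrices, and let $N<D$. In a fixed order, choose unit vectors $u_{j,i}$ for $j\le K$ and $i\le N$, and reveal $U_ju_{j,i}$ after each choice. Suppose each $u_{j,i}$ is a measurable function of the images already revealed and is orthogonal to the earlier vectors with the same $j$. Then the frames $Y_j=U_j[u_{j,1},\dots,u_{j,N}]$ are independent and uniformly distributed. Given all the frames, $U_j$ is uniform among the orthogonal matrices with these images.

*Proof.* Suppose that, given the images so far, the matrices are independent and each is uniform subject to its revealed images. The next chosen vector is fixed under this conditioning. Its image is therefore uniform on the unit sphere orthogonal to the earlier images with the same $j$, and conditioning on it preserves the hypothesis. These are the successive conditional laws of the columns of independent uniform frames. ∎

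**Lemma A.2 (Chebyshev; see Meinardus, 1967).** For $a>1$ and $j\ge0$,

$$\min_{\deg p\le j}\ \max_{|y|\le1}\Big|\frac1{a-y}-p(y)\Big|=\frac{(a-\sqrt{a^2-1})^j}{a^2-1}.$$

Taking $a=(\kappa+1)/(\kappa-1)$ shows that the best uniform approximation of $1/x$ on $[1,\kappa]$ by polynomials of degree at most $j$ has error $\omega_j$.

## Appendix B. Proofs of Sections 2 and 3

### B.1 Proof of Lemma 2.3

Map each instance to the point $(z,y)$ with $z=w^\top\theta^\star$ and $y=(w^\top v)_{v\in\mathcal P_k\cup\mathcal D_k}$. Let $\mathcal M$ be the image of $\mathcal C$, which is bounded.

Every coordinate of $(z,y)$ is bilinear in $(r,w)$ and additive over direct sums. The instance in Assumption 2.1(c) therefore maps to $\alpha\beta(z,y)+\alpha'\beta'(z',y')$. Hence $\mathcal M$ is convex and symmetric about the origin.

The function $\Psi(y)=\sup\{z:(z,y)\in\mathcal M\}$ is finite and concave on a convex symmetric set, and $\Psi(0)=E_k$. The origin is in the relative interior of this set, so $\Psi$ has a supergradient $a$ there. Thus $z\le E_k+a^\top y$ on $\mathcal M$, and symmetry gives $|z-a^\top y|\le E_k$. The proof for $E_k^+$ is identical. ∎

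### B.2 Proof of Theorem 3.1

Let $\|\theta\|\le1$ and $\|u\|\le\sqrt d$, so that the points $x\pm\eta u$ lie in the ball of radius $2$. Central differences are exact for quadratics. Hence

$$\mathbb E_\xi Q(\theta,u;\xi)=u^\top(Bx+G^\top\lambda-b),\qquad\big|Q(\theta,u;\xi)-u^\top\nabla_x\mathcal L(\theta;\xi)\big|\le\frac{L(\xi)\eta\|u\|^2}2\le\frac{L(\xi)\|u\|}{2\sqrt d}.\tag{4}$$

Also $\mathbb E\|\nabla_x\mathcal L(\theta;\xi)\|^2\le C$. For fixed vectors $a$ and $a'$, we have $\mathbb E(a^\top\Delta)^2(a'^\top\Delta)^2\le3\|a\|^2\|a'\|^2$. It follows that

$$\mathbb E\hat g(\theta)=Bx+G^\top\lambda-b,\qquad\operatorname{Cov}(\hat g(\theta))\preceq(C/n)I.\tag{5}$$

Put $\rho_j=n^{-1}(1+d/n)^{j-1}$. We claim that every $v\in\mathcal P_j\cup\mathcal D_j$ with $j\le k$ satisfies

$$\mathbb E\hat v=v,\qquad\operatorname{Cov}(\hat v)\preceq C\rho_jI,\qquad\mathbb E\|\hat v\|^2\le C(1+d/n)^j.\tag{6}$$

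The third bound follows from the first two, because $\|v\|\le C$ and $m\le d$. The claim is trivial for $h$ and follows from (5) for $b$. Since $\widehat{Gv}=G\hat v$, it passes from $\mathcal P_j$ to $\mathcal D_j$. For $A=B$ or $A=G^\top$, conditioning on $\hat v$ and using (5) gives $\mathbb E\widehat{Av}=Av$ and

$$\operatorname{Cov}(\widehat{Av})\preceq A\operatorname{Cov}(\hat v)A^\top+\frac Cn\,\mathbb E\|\hat v\|^2I\preceq C\rho_{j+1}I.$$

This proves (6). The sum (3) has boundedly many terms, so (6) and Lemma 2.3 give the bias and covariance bounds.

Now suppose $w$ is known in advance. We need an unbiased estimate of $w^\top v$ with variance $O(\rho_k)$ for each $v\in\mathcal P_{k+1}\cup\mathcal D_k$. For $v=b$ and $v\in\mathcal D_k$, use $w^\top\hat v$. For $v=G^\top u$ with $u\in\mathcal D_k$, use $(c(w_x)-c(0))^\top\hat u$. For $v=Bu$ with $u\in\mathcal P_k$, use fresh samples to compute

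$$\frac{\|\hat u\|}n\sum_{i=1}^n\big[Q((w_x,0),\bar u;\xi_i)-Q(0,\bar u;\xi_i)\big].$$

Given $\hat u$, this has mean $\hat u^\top Bw_x$, which is unbiased for $w^\top v$ and has variance $O(\rho_k)$.

Let $\Sigma$ be the second-moment matrix of $\nabla F(w_x;\xi)-\nabla F(0;\xi)$. It is deterministic and has bounded trace. By (4), the expected conditional variance is at most

$$\frac Cn\,\mathbb E\big[\hat u^\top(\Sigma+I/d)\hat u\big]\le\frac Cn\,\|\mathbb E\hat u\hat u^\top\|\le\frac Cn(1+\rho_k)\le C\rho_k.$$

We combine these estimates with the coefficients $a_v^+$.

Both procedures use at most $C_0n$ evaluations, where $C_0$ depends only on $k$. For $T\ge C_0$, take $n=\lfloor T/C_0\rfloor$ and apply Chebyshev's inequality. For $T<C_0$, the estimate $0$ has error at most $\Upsilon$, which the constant absorbs. ∎

### B.3 Proof of Theorem 3.2

Put $K=k+1$. Fix an instance of $\mathcal C$ with $w\perp X_k\times\Lambda_k$ and $\varepsilon':=w^\top\theta^\star>\varepsilon$. For $R^+$, choose it with $w\perp X_{k+1}\times\Lambda_k$. Let $d_0$ be its number of variables, and fix $\delta\in(0,1/2)$ with $\varepsilon'(1-2\delta)/(1+2\delta)>\varepsilon$.

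Put $D=\lfloor d/d_0\rfloor$ and $N=d_0T$. For small $\iota$, the condition $1\le T\le\iota d^{k/(k+1)}$ gives

$$1/D\le N/D\le C\iota<1,\qquad N(2N/D)^k\le C\iota^{k+1}.\tag{7}$$

**Step 1: Levels.** Split the primal space into levels $X_j\ominus X_{j-1}$ for $1\le j\le K$, and level $K+1$ equal to $X_K^\perp$. Split the dual space into level $0$ equal to $\Lambda_0$, levels $\Lambda_j\ominus\Lambda_{j-1}$ for $1\le j\le k$, and level $K$ equal to $\Lambda_k^\perp$. Here $\ominus$ denotes the relative orthogonal complement.

Use orthonormal coordinates adapted to these splittings. Write $\ell(a)$ for the level of variable $a$ and $\ell(i)$ for the level of constraint $i$. We have $BX_j\subseteq X_{j+1}$, $GX_j\subseteq\Lambda_j$ and $G^\top\Lambda_j\subseteq X_{j+1}$. With the choice of $w$, this gives the following structure.

- $B_{aa'}=0$ unless $|\ell(a)-\ell(a')|\le1$, and $G_{ia}=0$ unless $\ell(a)-\ell(i)\in\{0,1\}$.
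- The vectors $b$, $h$ and $w_\lambda$ are supported on levels $1$, $0$ and $K$, respectively.
- The vector $w_x$ is supported on levels $K$ and $K+1$, and only on level $K+1$ in the case of $R^+$.

**Step 2: The hard instance.** Draw independently Haar orthogonal $D\times D$ matrices $U_1,\dots,U_K,V_0,\dots,V_k$, a uniform sign $s$, and $g\sim\mathcal N(0,I_D/D)$. Set $U_{K+1}=V_K=I$. Let $e$ be a fixed unit vector in $\mathbb R^D$, and put $\bar e=(se+\delta g)/\|se+\delta g\|$.

For block variables $x_a\in\mathbb R^D$, $a\le d_0$, define

$$\tilde f(x)=\frac12\sum_{a,a'}B_{aa'}\langle U_{\ell(a)}x_a,U_{\ell(a')}x_{a'}\rangle-\sum_ab_a\langle U_1x_a,\bar e\rangle,$$

$$\tilde c_i(x)=V_{\ell(i)}^\top\Big(\sum_aG_{ia}U_{\ell(a)}x_a-h_i\bar e\Big).$$

Let $\tilde w$ have primal blocks $(w_x)_aU_{\ell(a)}^\top e$ and dual blocks $(w_\lambda)_ie$. Evaluations are exact.

Up to orthogonal changes of coordinates, this instance is $(B\otimes I_D,\,G\otimes I_D,\,r\otimes\bar e,\,w\otimes e)$. It belongs to $\mathcal C$ by Assumption 2.1(b) and repeated use of (c). It has at most $d$ variables, and

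$$\tilde w^\top\tilde\theta^\star=\varepsilon'\langle e,\bar e\rangle.$$

Chebyshev's inequality gives $\mathbb P(\|g\|>2)\le1/D$. When $\|g\|\le2$, the choice of $\delta$ gives $s\,\tilde w^\top\tilde\theta^\star>\varepsilon$. A procedure satisfying (2) therefore determines $s$ with probability at least $1-\phi-1/D$.

**Step 3: What the procedure sees.** Keep an orthonormal list of vectors in $\mathbb R^D$ for each primal level $j\le K$. For every query and each of its blocks $x_a$ of level $j$, append one vector so that $x_a$ lies in the span of that list. If it already does, append an arbitrary measurably chosen new unit vector orthogonal to the list. At the end, pad every list to length $N$.

The answers depend on $U_j$ only through the images of the listed vectors. Apply Lemma A.1 conditionally on $s$, $g$, $V_0,\dots,V_k$ and the random seed of the procedure. The resulting frames $Y_1,\dots,Y_K$ are independent, uniform, and independent of these variables. Define

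$$\mathcal S=\big(Y_K,\ (Y_j^\top Y_{j+1})_{1\le j\le k},\ Y_1^\top\bar e\big),\qquad\mathcal V=\big(V_0^\top[\bar e,Y_1],\ (V_j^\top[Y_j,Y_{j+1}])_{1\le j\le k}\big).$$

Consider a point in the span of the queries so far. Its blocks on levels $j\le K$ are known combinations of the listed vectors. By Step 1, its objective value can be computed from $\mathcal S$, and its constraint values from $\mathcal V$ and $Y_K$. By induction on the queries, the whole transcript is a function of $\mathcal S$, $\mathcal V$ and the seed.

For a Haar matrix $V$ and a fixed matrix $A$, the law of $V^\top A$ depends only on $A^\top A$. The Gram matrices of $[\bar e,Y_1]$ and $[Y_j,Y_{j+1}]$ are functions of $\mathcal S$. So the conditional law of $\mathcal V$ given $(\mathcal S,s)$ does not depend on $s$.

It remains to account for $\tilde w$. For $R^+$, it is deterministic. For $R$, we reveal $U_K$, which determines $\tilde w$, after the last evaluation. By Lemma A.1, its conditional law depends only on $Y_K$ and on the level-$K$ list, and that list is determined by the transcript.

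In both cases, everything the procedure sees can be generated from $\mathcal S$ without knowing $s$. It therefore determines $s$ with probability at most $(1+\mathrm{TV})/2$, where $\mathrm{TV}$ is the total variation distance between the laws of $\mathcal S$ under $s=1$ and $s=-1$.

**Step 4: A contracting coupling.** Put $z_j=Y_j^\top e\in\mathbb R^N$, so that $\mathbb E\|z_j\|^2=N/D$. For $\|z\|\le1$, write $\pi(z)=(z,\sqrt{1-\|z\|^2})\in\mathbb R^{N+1}$. Then $e=[Y_{j+1},y_{j+1}]\,\pi(z_{j+1})$ for a unit vector $y_{j+1}$ that is determined by $Y_{j+1}$ and orthogonal to its columns. Hence

$$z_j=M_j\,\pi(z_{j+1}),\qquad M_j:=[Y_j^\top Y_{j+1},\ Y_j^\top y_{j+1}],\qquad j=k,\dots,1.$$

Given $Y_{j+1},\dots,Y_K$, the matrix $M_j$ is distributed as an $N\times(N+1)$ corner of a Haar matrix. Thus $Y_K,M_k,\dots,M_1$ are independent, and $\mathbb E\|M_jv\|^2=(N/D)\|v\|^2$ for every fixed $v$. The law of $M_j$ is also unchanged when its last column is negated.

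Define a second chain by $z_K'=-z_K$ and $z_j'=M_j\pi(z_{j+1}')$. The sequence $(-z_j)$ obeys this recursion with the last column of every $M_j$ negated. Therefore $(z_j')$ and $(-z_j)$ have the same law, jointly with $Y_K$ and the matrices $Y_j^\top Y_{j+1}$.

Let $\Omega_j$ be the event that $\|z_i\|^2\le1/2$ and $\|z_i'\|^2\le1/2$ for all $i\ge j$. Markov's inequality gives $\mathbb P(\Omega_1^c)\le4KN/D$. The map $\pi$ is $\sqrt2$-Lipschitz on $\{\|z\|^2\le1/2\}$, so

$$\mathbb E\big[\|\pi(z_j)-\pi(z_j')\|^2\mathbf 1_{\Omega_j}\big]\le\frac{2N}D\,\mathbb E\big[\|\pi(z_{j+1})-\pi(z_{j+1}')\|^2\mathbf 1_{\Omega_{j+1}}\big].$$

Since $\|\pi(z_K)-\pi(z_K')\|^2=4\|z_K\|^2$, we obtain

$$\mathbb E\big[\|\pi(z_1)-\pi(z_1')\|^2\mathbf 1_{\Omega_1}\big]\le\frac{4N}D\Big(\frac{2N}D\Big)^k.\tag{8}$$

Given $s$ and the frames, $Y_1^\top\bar e$ is distributed as the first $N$ coordinates of the normalization of $(\pi(sz_1),0)+\delta g$. This follows from the rotation invariance of $g$. By Pinsker's inequality, two Gaussians with covariance $\delta^2I/D$ and means $\mu,\mu'$ are within total variation distance $\sqrt D\|\mu-\mu'\|/(2\delta)$. The coupling, (8) and the Cauchy–Schwarz inequality now give

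$$\mathrm{TV}\le\frac{4KN}D+\frac1\delta\sqrt{N(2N/D)^k}.$$

By (7), for small $\iota$ we have $(1+\mathrm{TV})/2<1-\phi-1/D$. Steps 2 and 3 then show that no procedure satisfies (2). ∎

### B.4 Proof of Proposition 3.4

By induction, $W^ir\in X_{i+1}\times\Lambda_i$. The matrix $W^{-1}-W^{-1}(I-W^2/\Upsilon^2)^j$ is a polynomial in $W$ of degree $2j-1$. If $w\perp X_{2j}\times\Lambda_{2j}$, it follows that

$$w^\top\theta^\star=w^\top W^{-1}(I-W^2/\Upsilon^2)^jr\le\Upsilon(1-\Upsilon^{-4})^j.$$

In $\mathcal C_{\rm obj}$, the space $X_k$ is spanned by $b,\dots,B^{k-1}b$. If $w\perp X_k$, then $w^\top B^{-1}b=w^\top(B^{-1}-p(B))b$ for every polynomial $p$ of degree at most $k-1$. Lemma A.2 gives $E_k\le\omega_{k-1}$.

Conversely, apply Lemma 2.3 to the scalar instances $B=x\in[1,\kappa]$ with $b=w=1$. It gives one polynomial of degree at most $k-1$ that is within $E_k$ of $1/x$ on $[1,\kappa]$. Hence $E_k\ge\omega_{k-1}$. Since $m=0$, we also have $E_k^+=E_{k+1}$.

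In $\mathcal C_{\rm con}$, we have $\lambda^\star=-(GG^\top)^{-1}h$, and $\Lambda_k$ is spanned by $h,\dots,(GG^\top)^kh$. The same argument, with the scalar instances $G=\sqrt x$ and $h=w_\lambda=1$, gives $E_k=\omega_k$. Since $w_x=0$, we have $E_k^+=E_k$. ∎

## Appendix C. Proofs of Section 4

### C.1 Proof of Lemma 4.2

Let $Z'$ be an independent copy of $Z$, and put $H(z)=\mathbb E\,p(z+\mathrm iZ')$. This replaces each monomial of $p$ by the corresponding Hermite polynomial. Differentiating the Gaussian density gives

$$p(\nabla)\Phi(S)=\mathbb E[\mathcal A(S+Z)H(Z)],\qquad\mathbb EH(Z)=p(0)=0.$$

By conditioning on its seed, we may assume that the procedure is deterministic. By Gram–Schmidt, we may assume that its queries $u_1,\dots,u_T$ are orthonormal. Since $S$ is fixed, its answers are equivalent to $\chi_t=u_t^\top Z$.

Let $\mathcal F_t=\sigma(\chi_1,\dots,\chi_t)$, and let $\Pi_t$ project onto the span of $u_1,\dots,u_t$. Then $u_t$ is $\mathcal F_{t-1}$-measurable and the $\chi_t$ are independent standard normals. Given $\mathcal F_t$, the vector $Z$ has law $\mathcal N(\Pi_tZ,I-\Pi_t)$.

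Define the martingales $H_t=\mathbb E[H(Z)\mid\mathcal F_t]$ and $g_t=\mathbb E[\nabla H(Z)\mid\mathcal F_t]$. Given $\mathcal F_{t-1}$, the variable $H_t$ is a polynomial in $\chi_t$ with derivative $u_t^\top g_t$. The Gaussian Poincaré inequality, Jensen's inequality and Bessel's inequality give, in this order,

$$\mathbb EH_T^2=\sum_{t=1}^T\mathbb E(H_t-H_{t-1})^2\le\sum_{t=1}^T\mathbb E(u_t^\top g_t)^2\le\sum_{t=1}^T\mathbb E(u_t^\top g_T)^2\le\mathbb E\|g_T\|^2.$$

If $\nu$ and $\nu'$ are independent centered Gaussian vectors with the same covariance, then $\mathbb E\,q(z+\nu+\mathrm i\nu')=q(z)$ for every polynomial $q$. Applying this on the range of $I-\Pi_T$ gives

$$g_T=\mathbb E_{Z'}\nabla p\big(\Pi_T(Z+\mathrm iZ')\big).$$

The variable $\|\Pi_T(Z+\mathrm iZ')\|^2$ is chi-squared with $2T$ degrees of freedom. Hence

$$\mathbb E\|g_T\|^2\le\Gamma^2\prod_{j=0}^{\ell-2}(2T+2j)\le\Gamma^2(2\ell T)^{\ell-1}.$$

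Finally, $\mathcal A(S+Z)\in[0,1]$ is $\mathcal F_T$-measurable, so $|p(\nabla)\Phi(S)|\le(\mathbb EH_T^2)^{1/2}$. ∎

### C.2 Proof of Theorem 4.1

**Step 1: A path of small instances.** By Proposition 3.4, there is an instance $(B_0,b_0,w_0)$ of $\mathcal C_{\rm obj}$ with $\|w_0\|=1$, $w_0^\top B_0^{-1}b_0>\varepsilon$ and $w_0^\top B_0^jb_0=0$ for $0\le j\le k$. Put $\mu=(1+\kappa)/2$. Move $B_0$ slightly along the segment toward $\mu I$, and shrink $b_0$ slightly. These properties persist, and now $\|b_0\|<1$ and the spectrum of $B_0$ lies in $(1,\kappa)$.

For $\alpha\in[0,\pi]$, put $b_\alpha=(b_0\cos\alpha,\,b_0\sin\alpha)$. In an orthonormal basis whose first vector is $(w_0,0)$, write

$$B_0\oplus B_0=\mu I+\begin{pmatrix}a_0&a^\top\\a&J\end{pmatrix},\qquad b_\alpha=(0,v_\alpha).$$

For $j\le k$, the vector $(B_0\oplus B_0-\mu I)^jb_\alpha$ has first coordinate zero, so by induction it equals $(0,J^jv_\alpha)$. Its inner product with $b_\alpha$ does not depend on $\alpha$. Writing $v=v_\alpha$ and $\dot v=dv_\alpha/d\alpha$, we obtain

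$$a^\top J^j\dot v=0\quad(j\le k-1),\qquad v^\top J^j\dot v=0\quad(j\le k).\tag{9}$$

**Step 2: The hard instance.** Put $D=d-1$ and $\tau=\sqrt D/\delta$, where $\delta>0$ is a small constant. Let $U$ have $D$ rows, as many columns as $J$, and i.i.d. $\mathcal N(0,1/D)$ entries. Work in the Euclidean space of triples consisting of a symmetric $D\times D$ matrix, with the Frobenius inner product, and two vectors in $\mathbb R^D$. Let $Z$ be an independent standard Gaussian element of this space. Define

$$S=\tau\,(UJU^\top,\ Ua,\ Uv_\alpha),\qquad(Y,y_1,y_2)=(S+Z)/\tau,$$

$$B=\mu I+\begin{pmatrix}a_0&y_1^\top\\y_1&Y\end{pmatrix},\qquad b=(0,y_2),\qquad w=(1,0,\dots,0).$$

With probability tending to one as $D\to\infty$, we have $\|U^\top U-I\|\le\delta$, and each of the three components of $Z$ has spectral norm at most $2\sqrt D$. On this event, $(B,b)$ is within $C\delta$ of an orthogonal copy of $(B_0\oplus B_0\oplus\mu I,\ b_\alpha\oplus0)$ in which $(w_0,0,0)$ corresponds to $w$.

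Fix $\delta$ small enough. On the same event, the instance then lies in $\mathcal C_{\rm obj}$. Moreover, $w^\top B^{-1}b>\varepsilon$ for $\alpha=0$ and $w^\top B^{-1}b<-\varepsilon$ for $\alpha=\pi$.

Every query is an affine functional of $S+Z$. Let the procedure accept when $\hat\psi>0$, define $\Phi$ as in Lemma 4.2, and put $P(\alpha)=\mathbb E\Phi(S)$. If (2) holds, then

$$P(0)-P(\pi)\ge1-2\phi-o(1)\qquad\text{as }D\to\infty.\tag{10}$$

**Step 3: Interpolation.** Write $\nabla=(\partial,\partial_1,\partial_2)$, where $\partial$ is a symmetric matrix and $\partial_1,\partial_2$ are vectors of commuting differential operators. The function $\Phi$ is smooth with bounded derivatives. For any such function $\Psi$, the chain rule gives

$$\nabla_U[\Psi(S)]=\tau\,\big(2\partial UJ+\partial_1a^\top+\partial_2v^\top\big)\Psi(S).$$

Here and below, the operators act only on the function, and $U$ is treated as a coefficient. Define

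$$I_j=\mathbb E\big[(\partial_2^\top\partial^jUJ^j\dot v)\,\Phi(S)\big],$$

so that $P'(\alpha)=\tau I_0$. Gaussian integration by parts in the explicit factor $U$ gives

$$I_j=\frac\tau D\Big(2I_{j+1}+(a^\top J^j\dot v)\,\mathbb E[\partial_2^\top\partial^j\partial_1\Phi(S)]+(v^\top J^j\dot v)\,\mathbb E[\partial_2^\top\partial^j\partial_2\Phi(S)]\Big).$$

Applying this for $j=0,\dots,k$ and using (9), we get

$$P'(\alpha)=\tau\Big(\frac{2\tau}D\Big)^{k+1}\Big(I_{k+1}+\tfrac12(a^\top J^k\dot v)\,\mathbb E[\partial_2^\top\partial^k\partial_1\Phi(S)]\Big).$$

Condition on $U$, and put $u=UJ^{k+1}\dot v$. The two operators in the last display have the form $p(\nabla)$ for the polynomials $y_2^\top Y^{k+1}u$ and $y_2^\top Y^ky_1$. Both are homogeneous of degree $k+2$. By the product rule, they satisfy the gradient condition of Lemma 4.2 with $\Gamma=(k+2)\|u\|$ and $\Gamma=k+2$, respectively. Since $\mathbb E\|u\|\le C$, the lemma yields

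$$|P'(\alpha)|\le C\tau\,(\tau/D)^{k+1}\,T^{(k+1)/2}\le C\sqrt{T^{k+1}/D^k}\le C\iota^{(k+1)/2}.$$

The condition $1\le T\le\iota d^{k/(k+1)}$ forces $d\ge1/\iota$. For small $\iota$, integrating over $\alpha$ therefore contradicts (10). ∎
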